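# Linear Prediction with Several Scores: An Iterated Logarithm Separates Uniform Convergence from Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade, Sridharan and Tewari showed that, for every strongly convex regularizer, Lipschitz losses of one linear prediction converge uniformly at the rate of the online regret bound, with no logarithmic factor. We determine how far this extends to convex losses of $k$ linear predictions that are Lipschitz in the maximum norm, such as the multiclass hinge loss. The regret bound does not depend on $k$. In the worst case over strongly convex regularizers, distributions and such losses, the uniform convergence rate on $n$ examples exceeds it by a factor of order

$$\sqrt{\min\Big\{n,\ k,\ \frac{\Lambda}{\log\Lambda}\log k\Big\}},\qquad \Lambda=3+\log\Big(1+\frac{\log n}{\log k}\Big).$$

Our upper and lower bounds match up to absolute constants for all $n\ge1$ and $k\ge2$. Thus, among bounds valid for every strongly convex regularizer, the best factor free of $n$ is $\sqrt k$. Lowering it to $\sqrt{\log k}$ costs a factor of order exactly $\sqrt{\log\log n/\log\log\log n}$. The lower bound uses a specially constructed regularizer.

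## 1 Introduction

Many learning methods compute several linear scores for each example and pay a convex function of them. Multiclass SVMs, multinomial regression and structured prediction all have this form. An example $z=(x_1,\dots,x_k,y)$ carries $k$ feature vectors, and a weight vector $w$ pays

$$\ell(w,z)=\phi\big(\langle w,x_1\rangle,\dots,\langle w,x_k\rangle;\,y\big),$$

where $\phi(\cdot\,;y)$ is convex and Lipschitz in the maximum norm. The weights are constrained by $F(w)\le W^2$ for a strongly convex regularizer $F$.

For $k=1$, Kakade, Sridharan and Tewari [2008] gave one argument that covers every $F$. It removed the $\log n$ factors from earlier bounds and showed that the uniform convergence rate is within a factor of 2 of the online regret bound. That regret bound holds unchanged for every $k$. We ask how much of their theorem survives for $k>1$.

Two kinds of upper bound are known. Comparison inequalities [Lei et al., 2015, Maurer, 2016] introduce no dependence on $n$, but cost $\sqrt k$ in this generality. Covering numbers in the maximum norm, in the style of Zhang [2002], make the dependence on $k$ logarithmic but bring back $\log n$. The resulting factor is of order $\log^{3/2}(nk)$ in Lei et al. [2019], and of order $\log n\sqrt{\log(nk)}$ for $L_p$ balls in Mustafa et al. [2021]. See Foster and Rakhlin [2019] and Attias and Kontorovich [2024] for related inequalities. In the other direction, examples of the kind given by Shalev-Shwartz et al. [2009] and Feldman [2016] force a factor $\sqrt{\log k}$.

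One might therefore expect the answer to be $\sqrt{\log k}$. We show that it is not, and we find the correct factor.

- **Lower bound.** We construct a strongly convex regularizer for which the maximum of $k$ scores needs the full factor $\sqrt k$, once $n$ is doubly exponential in $k$. The construction extends to give the factor in the abstract.
- **Upper bound.** That factor suffices for every strongly convex regularizer and every loss of the above form. It is at most $C\sqrt{\log(nk)}$, and at most $C\sqrt{\log k\,\log\log n}$ for large $n$.
- **Risk and margin bounds.** The upper bound gives multiclass guarantees under $L_p$, $L_1$ and relative entropy constraints.

The lower bound obtains its regularizer from a martingale inequality, following Pisier [1975] and Srebro et al. [2011]. The work lies in finding a class that satisfies this inequality and whose maxima are still complex.

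The upper bound chains mutual information, as in Asadi et al. [2018]. It controls a Gaussian channel by least squares, an idea we take from Zadik [2026] and Pathak and Zhivotovskiy [2026]. The new ingredient is to steer the observations by the posterior mean of the subgradient of the loss.

## 2 Preliminaries

Inputs lie in a finite-dimensional space with norm $\|\cdot\|$, and weights lie in its dual, with norm $\|\cdot\|_*$. No bound depends on the dimension. We write $|\cdot|$ for the Euclidean norm of a vector, the size of a finite set, and the Lebesgue measure of a set of times. Logarithms are natural, and $c,C>0$ are absolute constants.

Let $S$ be closed and convex. Let $F:S\to[0,\infty)$ be lower semicontinuous and $\sigma$-strongly convex, so that for $t\in[0,1]$,

$$F(tw+(1-t)w')\le tF(w)+(1-t)F(w')-\tfrac\sigma2t(1-t)\|w-w'\|_*^2 .$$

Put $\mathcal W=\{w\in S:F(w)\le W^2\}$, where $W>0$, and assume it is nonempty. For a nonempty closed convex $\mathcal K\subseteq\mathcal W$, let $w_{\mathcal K}$ minimize $F$ on $\mathcal K$. The definition gives

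$$\|w-w'\|_*^2\le \frac{8W^2}\sigma\quad(w,w'\in\mathcal W),\qquad F(w)\ge F(w_{\mathcal K})+\frac\sigma2\|w-w_{\mathcal K}\|_*^2\quad(w\in\mathcal K).\tag{1}$$

An *instance with $k$ scores* consists of such a set $\mathcal W$, a loss $\ell$ as above, and a distribution of examples with integrable losses. We require that $\|x_a\|\le X$ for all $a$, and that each $\phi(\cdot\,;y):\mathbb R^k\to\mathbb R$ is convex and $L$-Lipschitz in $\|\cdot\|_\infty$.

Let $\mathcal L$ be the expected loss and $\hat{\mathcal L}$ the average loss on $n$ i.i.d. examples. With independent uniform signs $\epsilon_i$, define

$$\mathcal U_n=\mathbb E\sup_{w\in\mathcal W}\big(\mathcal L(w)-\hat{\mathcal L}(w)\big),\qquad \mathcal R_n=\mathbb E\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\epsilon_i\ell(w,z_i).$$

Symmetrization gives $\mathcal U_n\le2\mathcal R_n$. We use the following known facts.

**(A)** [Kakade et al., 2008, Section 3.2] If $G^*$ is the Fenchel conjugate of a 1-strongly convex function and $Z$ has mean zero, then $\mathbb EG^*(\theta+Z)\le G^*(\theta)+\frac12\mathbb E\|Z\|^2$. For any $N$ vectors of norm at most $X$, we have $\mathbb E\sup_{\mathcal W}\sum_i\epsilon_i\langle w,x_i\rangle\le XW\sqrt{2N/\sigma}$.

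**(B)** [Maurer, 2016] If the $\phi_i$ are 1-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_w\sum_i\epsilon_i\phi_i(f_i(w))\le\sqrt2\,\mathbb E\sup_w\sum_{i,a}\epsilon_{ia}f_{ia}(w).$$

**(C)** (Sudakov–Fernique) If centered Gaussian vectors satisfy $\mathbb E(G_w-G_{w'})^2\ge\mathbb E(Z_w-Z_{w'})^2$ for all $w,w'$, then $\mathbb E\max G\ge\mathbb E\max Z$.

**(D)** Mutual information satisfies $I(U;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|U}\|Q)$ for every law $Q$. By the Donsker–Varadhan inequality, if $v$ is a bounded function of $Y$ and $s>0$, then
$$\mathbb E\langle\epsilon,v\rangle\le I(\epsilon;Y)/s+\tfrac s2\mathbb E|v|^2 .$$

**(E)** [Guo et al., 2005] Let $U$ be a bounded random vector and $g$ an independent standard Gaussian vector. Then $\mathrm{mmse}(s)=\mathbb E|U-\mathbb E[U\mid sU+g]|^2$ is nonincreasing, and $I(U;sU+g)=\int_0^st\,\mathrm{mmse}(t)\,dt$.

## 3 Complexities of Convex Losses of Several Scores

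With $\Lambda$ as in the abstract, set

$$\Gamma_0=\frac{\Lambda}{\log\Lambda}\log k,\qquad \Gamma=\min\{n,k,\Gamma_0\}.$$

**Theorem 1.** *Let $n\ge1$ and $k\ge2$.*

*(a) Every instance with $k$ scores satisfies*
$$\tfrac12\,\mathcal U_n\le\mathcal R_n\le C\,LXW\sqrt{\frac{\Gamma}{\sigma n}} .$$

*(b) Some instance with $k$ scores, $L=X=1$ and $\phi(u;y)=\max_au_a$ satisfies*
$$\mathcal U_n\ge c\,W\sqrt{\frac{\Gamma}{\sigma n}} .$$

We give some examples before the proofs.

### 3.1 Examples

**(1) $L_p/L_q$ norms.** Let $2\le p<\infty$, $1/p+1/q=1$, $\|x_a\|_p\le X$ and $\|w\|_q\le W$. Taking $F=\|\cdot\|_q^2$ gives $\mathcal R_n\le CLXW\sqrt{(p-1)\Gamma/n}$.

**(2) Relative entropy.** Let $\|x_a\|_\infty\le X$, and let $w$ range over probability vectors with $\mathrm{KL}(w\|\mu)\le E$. Then $\mathcal R_n\le CLX\sqrt{E\Gamma/n}$. The whole simplex in $\mathbb R^d$ corresponds to $E=\log d$.

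**(3) The factor $\sqrt{\log k}$.** This is a variant of the examples of Shalev-Shwartz et al. [2009] and Feldman [2016]. Let $d=1+\min\{n,\lfloor\log_2k\rfloor\}$. Take the Euclidean unit ball with basis vectors $e_A$, $A\subseteq[d]$, and let $F=\frac12|w|^2$. Draw $i$ uniformly from $[d]$, and give it the $2^{d-1}\le k$ feature vectors $e_A$ with $A\ni i$. Here and below, repeating a feature vector brings their number up to $k$.

The maximum score of $w=e_A$ is $\mathbf 1[i\in A]$. So $\mathcal U_n\ge\frac d{2n}\mathbb E|Z|$, where $Z$ is a centered binomial variable with parameters $(n,1/d)$. Its variance $v$ is at least $n/(2d)\ge1/4$, and $\mathbb EZ^4\le3v^2+v$. Hölder's inequality gives $\mathbb E|Z|\ge c\sqrt v$, and hence

$$\mathcal U_n\ge c\sqrt{\min\{n,\log k\}/n}.\tag{2}$$

### 3.2 The Proof of the Lower Bound

**Proposition 2.** *There is an absolute integer $r_0\ge3$ with the following property. For all integers $r\ge r_0$ and $b\ge1$, there is an instance with $r^b$ scores, $L=X=1$ and $\phi=\max$, such that*
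$$\mathcal U_n\ge cW\sqrt{\frac{br}{\sigma n}}\qquad\text{for every } n\ge\exp(b4^r).$$

The weight vectors will be sums of $J$ pieces of geometrically decreasing size. All the pieces contribute to the maximum score, so their complexities add. However, the scores that carry a piece depend randomly on all the coarser pieces. An adversary playing linear losses can exploit a piece only after committing to the coarser ones. For that adversary the complexities add only in squares, which allows a regularizer of small range.

Throughout this subsection, $r$ is sufficiently large.

**The construction.** Set

$$m=2^r,\quad J=bm,\quad N=m^{3J},\quad D_j=m^{J+j},\quad \eta_j=D_j^{-1/2},\quad H_j=2rD_j\qquad(j\in\mathbb Z).$$

Let $\Omega=[N]\times[r]^b$. Inputs lie in $\mathbb R^\Omega$ with the $L_1$ norm, so weights carry the $L_\infty$ norm. An example is a uniform index $i\in[N]$. Its feature vectors are the basis vectors $e_{(i,a)}$, $a\in[r]^b$.

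For $1\le j\le J$, choose a code $\mathcal C_j\subseteq[m]^{D_j}$ with pairwise Hamming distances at least $D_j/2$. A ball of that radius has at most $2^{D_j}m^{D_j/2}$ elements, so a greedy choice gives $|\mathcal C_j|\ge m^{D_j/4}$. Form the tree whose nodes at depth $j$ are the elements of $\mathcal C_1\times\dots\times\mathcal C_j$. There are at most $e^{H_j}$ such nodes.

To each node $u$ of depth $j-1<J$ and each $i\in[N]$, attach a label

$$(\alpha_u(i),\beta_u(i),\gamma_u(i))\in[r]\times[D_j]\times[m].$$

The labels determine words $\pi_v(i)$ over the alphabet $[r]$, starting from the empty word at the root. Let $v=(u,\kappa)$ have depth $j$, with $\kappa\in\mathcal C_j$. Call $i$ *open at $u$* if $\pi_u(i)$ has length $\lceil j/m\rceil-1$. Say that $v$ *selects* $i$ if $i$ is open at $u$ and $\kappa(\beta_u(i))=\gamma_u(i)$. Obtain $\pi_v(i)$ from $\pi_u(i)$ as follows.

- If $v$ selects $i$, append $\alpha_u(i)$.
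- If $i$ is open but not selected, and $m$ divides $j$, append $1$.
- Otherwise leave the word unchanged.

Thus each word gains exactly one letter in each of the $b$ phases of $m$ consecutive depths. Define

$$A_v=\{(i,a):\pi_v(i)\text{ is a prefix of }a\},\qquad h_v(i,a)=\mathbf 1[v\text{ selects }i,\ (i,a)\in A_v].$$

A leaf with path $v_1,\dots,v_J$ gives the weight vector $w=\sum_j\eta_jh_{v_j}$. Let $\mathcal T$ be the set of these vectors. The sets $A_v$ decrease along the path, and the final word attains the maximum score, so

$$\ell(w,i)=\max_aw(i,a)=\sum_{j=1}^J\eta_j\mathbf 1[v_j\text{ selects }i].\tag{3}$$

For a child $v$ of $u$, put $Y_v=h_v-\frac2r\mathbf 1_{A_u\setminus A_v}$. For a measure $\nu$ on $\Omega$, write $\nu(f)=\int f\,d\nu$.

**Lemma 3.** *The labels can be chosen so that the following hold for all $1\le j\le J$.*

*(i) For distinct siblings $v,v'$ of depth $j$, at least $N/(12m)$ indices are selected by $v$ and not by $v'$.*

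*(ii) Let $\nu\ge0$ have total mass at most $J$, and mass at most $\eta_{j+1}^2$ on each set $\{i\}\times[r]^b$. Then fewer than $J^3$ nodes of depth $j-1$ have a child $v$ with $\nu(Y_v)\ge1/r$.*

Fix such labels. Property (i) makes the loss class large.

**Lemma 4.** *If $n\ge\exp(b4^r)$, then $\mathbb E\max_{w\in\mathcal T}(\mathcal L(w)-\hat{\mathcal L}(w))\ge cJ\sqrt{r/(mn)}$.*

Both lemmas are proved in the appendix. The main step is that property (ii) keeps the linear class small, even against adaptively chosen inputs.

**Lemma 5.** *Let $B$ be a Brownian motion for some filtration, and let $\xi_t=(i_t,a_t)\in\Omega$ be progressively measurable. Then*
$$\mathbb E\max_{w\in\mathcal T}\int_0^Jw(\xi_t)\,dB_t\le15J .$$

*Proof.* All times lie in $[0,J]$. Let $\rho_t=|\{s\le t:i_s=i_t\}|$ be the time already spent on the current index. Put

$$O_l=\{t:\eta_{l+1}^2\le\rho_t<\eta_l^2\},\qquad E_j=\{t:\rho_t<\eta_{j+1}^2\}.$$

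Let $\nu_{j,t}$ be the occupation measure of $\xi$ during $E_j\cap[0,t]$. It satisfies the hypotheses of Lemma 3(ii).

For $u$ of depth $j-1$, let $\zeta_u$ be the first time at which some child $v$ has $\nu_{j,t}(Y_v)\ge2/r$. Set $\zeta_u=\infty$ if there is no such time or if $u$ is a leaf. If $\zeta_u$ is finite, then because $Y_v\le1$, the same child has $\nu_{j,t}(Y_v)\ge1/r$ at $t=\lfloor r\zeta_u\rfloor/r$. By Lemma 3(ii), at most $J(rJ+1)J^3\le J^6$ nodes have finite $\zeta_u$.

Define the stopping times

$$\tau_u=J\wedge\min\{\zeta_{u'}:u'=u\text{ or }u'\text{ descends from }u\}.$$

They are nondecreasing along each path from the root. At each depth, at most $J^6$ nodes have $\tau_u<J$.

For $v$ of depth $j$ with parent $u$, split $\eta_j\int h_v(\xi_t)\,dB_t$ over five sets of times:

$$\bigcup_{l<j}O_l,\qquad O_j,\qquad E_j\cap(\tau_u,\tau_v],\qquad E_j\cap[0,\tau_u],\qquad E_j\cap(\tau_v,J].$$

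For each part, we bound the expected maximum over paths of its sum over $j$.

*First part.* For fixed $i$ and $j$, the function $h_v(i,\cdot)$ is either zero or the indicator of the words with a given prefix of length $\lceil j/m\rceil$. These prefix classes are disjoint. Integrate the indicator of each class against $dB$ over $O_l\cap\{i_t=i\}$, and let $Z_{ijl}$ be the Euclidean norm of the resulting vector. Then

$$\int_{O_l}h_v(\xi_t)\,dB_t\le\sum_iZ_{ijl},\qquad \sum_i\mathbb EZ_{ijl}^2=\mathbb E|O_l|.$$

Almost surely, $Z_{ijl}\ne0$ implies $|O_{l+1}\cap\{i_t=i\}|=\eta_{l+1}^2-\eta_{l+2}^2\ge\eta_{l+1}^2/2$. Hence

$$\eta_{l+1}Z_{ijl}\le\tfrac12Z_{ijl}^2+|O_{l+1}\cap\{i_t=i\}|.$$

Since $\sum_{j>l}\eta_j\le2\eta_{l+1}$, this part contributes at most $\sum_l\mathbb E(|O_l|+2|O_{l+1}|)\le3J$.

*Second and third parts.* Suppose each $u$ of depth $j-1$ is given a progressively measurable set of times $Q_u$. We claim that there is a random variable $Z_j$ with $\mathbb EZ_j\le2$ such that, for all such $u$, all children $v$ of $u$ and all $t$,

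$$\eta_j\int_{Q_u\cap[0,t]}h_v(\xi_s)\,dB_s\le|Q_u\cap[0,t]|+Z_j.\tag{4}$$

Let $P_u(\beta,\gamma)$ consist of the points $(i,a)$ such that $i$ is open at $u$, $(\beta_u(i),\gamma_u(i))=(\beta,\gamma)$, and $a$ begins with $\pi_u(i)\alpha_u(i)$. These sets are disjoint, and $h_{(u,\kappa)}=\sum_\beta\mathbf 1_{P_u(\beta,\kappa(\beta))}$. Let $\Theta_t(\beta,\gamma)$ be the integral of $\mathbf 1_{P_u(\beta,\gamma)}(\xi_s)\,dB_s$ over $Q_u\cap[0,t]$.

The function $\chi(x)=\eta_j\sqrt{\eta_j^2+x^2}-\eta_j^2$ satisfies

$$\chi\ge0,\qquad |\chi'|\le\eta_j,\qquad \chi''\le1,\qquad \eta_jx\le\chi(x)+\eta_j^2.$$

Since $D_j\eta_j^2=1$, Itô's formula bounds the left side of (4) by

$$1+\sum_{\beta,\gamma}\chi(\Theta_t(\beta,\gamma))\le1+\tfrac12|Q_u\cap[0,t]|+M^u_t.$$

Here $M^u$ is a martingale with quadratic variation at most $\eta_j^2|Q_u\cap[0,t]|$. By the exponential maximal inequality, $\sup_t(M^u_t-\frac12|Q_u\cap[0,t]|)$ exceeds $x$ with probability at most $e^{-D_jx}$. Its maximum over $u$ therefore has mean at most $(H_{j-1}+1)/D_j\le1$. This proves (4).

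For the second part, take $Q_u=O_j$ and $t=J$. For the third, take $Q_u=E_j\cap(\tau_u,J]$ and $t=\tau_v$. In each case the time sets in (4) are disjoint along a path. So each part contributes at most $3J$.

*Fourth part.* Let $M_v$ be this part of the integral. Its quadratic variation is $\eta_j^2\nu_{j,\tau_u}(h_v)$. The exponential supermartingale with parameter $H_j=2r/\eta_j^2$ gives

$$\mathbb E\exp\big(H_j[M_v-r\,\nu_{j,\tau_u}(h_v)]\big)\le1 .$$

The maximum of the bracket over nodes of depth $j$ thus has mean at most 1. Since $\tau_u\le\zeta_u$, we also have

$$r\,\nu_{j,\tau_u}(h_v)\le2+2\,|\{t:\xi_t\in A_u\setminus A_v\}|.$$

The sets $A_u\setminus A_v$ are disjoint along a path. This part contributes at most $J+2J+2J=5J$.

*Fifth part.* Bound the maximum over nodes of depth $j$ by the Euclidean norm. Its mean is at most

$$\eta_j\Big(\sum_v\mathbb E(J-\tau_v)\Big)^{1/2}\le m^{-J/2}J^{7/2}\le1 .$$

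This part contributes at most $J$. The five bounds sum to $15J$. □

We now apply Pisier's method to turn this inequality into a regularizer.

**Lemma 6.** *On $S=\operatorname{conv}\mathcal T$ there is a lower semicontinuous $F:S\to[0,15J]$ that is $\frac1{30}$-strongly convex with respect to $\|\cdot\|_\infty$.*

*Proof.* Let $\psi(\theta)=\max_{w\in\mathcal T}\langle w,\theta\rangle$ and $M_t=\int_0^te_{\xi_s}dB_s$. Let $\tau$ be an integrable stopping time. Cut time into blocks of length $J$ and use the subadditivity of $\psi$. By convexity and optional stopping, completing the block in which $\tau$ falls can only increase the expected value of $\psi$ on that block. Lemma 5, applied conditionally on $\tau>lJ$, gives

$$\mathbb E\psi(M_\tau)\le15J\sum_{l\ge0}\mathbb P(\tau>lJ)\le15J+15\,\mathbb E\tau.\tag{5}$$

Define

$$\Phi(\theta)=\sup\mathbb E\Big[\psi\Big(\theta+\sum_t\epsilon_ts_te_{\xi_t}\Big)-15\sum_ts_t^2\Big].$$

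The supremum is over finite sequences in which $s_t\ge0$ and $\xi_t\in\Omega$ depend only on earlier signs. A step $\epsilon_ts_t$ can be realized by running $B$ until it moves by $\pm s_t$, which takes expected time $s_t^2$. So (5) gives $\Phi(0)\le15J$. Also $\psi\le\Phi\le\psi+\Phi(0)$. Prepending one step shows that

$$\tfrac12\Phi(\theta+se_\xi)+\tfrac12\Phi(\theta-se_\xi)\le\Phi(\theta)+15s^2 .$$

Let $F=\Phi(0)+\Phi^*$. Then $F\ge0$. Since $\Phi\ge\psi$, we also have $F\le\Phi(0)$ on $S$. For $w,w'\in S$, test $\Phi^*(w)$ at $\theta+se_\xi$ and $\Phi^*(w')$ at $\theta-se_\xi$:

$$\frac{F(w)+F(w')}2\ge\Phi(0)+\Big\langle\frac{w+w'}2,\theta\Big\rangle-\Phi(\theta)+\frac s2(w-w')(\xi)-15s^2 .$$

The supremum of the right side over $\theta$, $s$ and $\xi$ is $F(\frac{w+w'}2)+\frac1{240}\|w-w'\|_\infty^2$. It follows that

$$t\mapsto F(w+t(w'-w))-\tfrac{t^2}{60}\|w-w'\|_\infty^2$$

is midpoint convex on $[0,1]$. It is bounded, and hence convex. □

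*Proof of Proposition 2.* Take $W^2=15J$ and $\sigma=1/30$, so that $\mathcal W=S$. Since $J/m=b$, Lemma 4 gives $\mathcal U_n\ge c\sqrt{Jbr/n}$. This is the claim. □

*Proof of Theorem 1(b).* If $k<r_0$ or $\log n<4^{r_0}\log k$, then $\Gamma\le C\min\{n,\log k\}$, and (2) suffices. Otherwise set

$$r=\min\{k,\lfloor\log_4(\log n/\log k)\rfloor\},\qquad b=\lfloor\log k/\log r\rfloor .$$

Then $r\ge r_0$, $r^b\le k$ and $b4^r\le\log n$, so Proposition 2 applies. If $r=k$, then $br=k$. If not, $r$ is within constant factors of $\Lambda$, and $br\ge r\log k/(2\log r)\ge c\Gamma_0$. □

### 3.3 The Proof of the Upper Bound

Scale so that $L=X=\sigma=1$, and fix the sample. Write $\ell_i(w)=\ell(w,z_i)$ and $R=\mathbb E_\epsilon\max_{\mathcal W}\sum_i\epsilon_i\ell_i(w)$.

By (1), $R\le\sqrt8\,Wn$. By (B) and (A), $R\le2W\sqrt{nk}$. It remains to prove, for $n\ge2$, that

$$R\le C(W^2+n\Gamma_0).\tag{6}$$

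Indeed, replacing $(S,F,\phi)$ by $(tS,\,t^2F(\cdot/t),\,t\phi(\cdot/t))$ preserves the hypotheses and multiplies $R$ and $W$ by $t$. Optimizing $t$ in (6) gives $R\le CW\sqrt{n\Gamma_0}$.

List the feature vectors of $z_i$ and their negatives as $x_{ia}$, $a\in[K]$, where $K=2k$. Subgradients of $\phi$ have $L_1$ norm at most 1. So for each $w$ and $i$ there is a probability vector $p^w(i,\cdot)$ with

$$\ell_i(w)-\ell_i(w')\le\sum_ap^w(i,a)\langle w-w',x_{ia}\rangle\qquad\text{for all }w'.\tag{7}$$

For arrays indexed by $(i,a)$, operations are entrywise, and $p\cdot f=\sum_{i,a}p(i,a)f(i,a)$.

We will reveal the maximizing weight vector gradually, through two kinds of observation. The first refines the covering argument of Zhang [2002] and gives subgaussian errors. Its proof is in the appendix.

**Lemma 7.** *Let $\mu$ be a probability distribution on the pairs $(i,a)$, let $s>0$, and let $\mathcal K\subseteq\mathcal W$ be closed and convex. There are a law $Q$ on messages and a randomized encoder of points $w\in\mathcal K$ with the following properties. The message $M$ determines a closed convex set $\mathcal K'$ with $w\in\mathcal K'\subseteq\mathcal K$, and*
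$$\sum_{i,a}\mu(i,a)\exp\big(\tfrac s2\langle w-w_{\mathcal K'},x_{ia}\rangle^2\big)\le9,\qquad \log\frac{P(M\mid w)}{Q(M)}\le6s\big(F(w_{\mathcal K'})-F(w_{\mathcal K})\big)+\log3 .$$

The second kind of observation is Gaussian. For an array $q\ge0$, let $T_qv=(\sqrt{q(i,a)}\langle v,x_{ia}\rangle)_{i,a}$. For $w\in\mathcal W$, $s>0$ and a standard Gaussian array $g$, define

$$\omega_w(q,s)=\mathbb E_g\max_{v\in\mathcal W}\Big[\langle g,T_q(v-w)\rangle-\frac s2|T_q(v-w)|^2-F(v)\Big]-\frac12\|q\|_1 .$$

**Lemma 8.** *The function $\omega_w$ is nonincreasing in $q$ and in $s$, and $-W^2-\frac12\|q\|_1\le\omega_w(q,s)\le0$. The maximizer $\hat v$ depends on $(w,g)$ only through $sT_qw+g$, and*
$$s\,\mathbb E|T_q(\hat v-w)|^2\le4\big(\omega_w(q,s/2)-\omega_w(q,s)\big).$$

*Proof.* Monotonicity in $s$ is clear. If $q$ increases by $q'$, drop the additional quadratic penalty and use $g\sqrt{q+q'}\overset d=g\sqrt q+g'\sqrt{q'}$. Apply (A) to the conjugate of $F(v)+\frac s2|T_q(v-w)|^2$, one new Gaussian term at a time. The expected maximum grows by at most $\frac12\|q'\|_1$, which proves monotonicity in $q$.

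The upper and lower bounds follow by taking $q=0$ and $v=w$, respectively. Up to terms free of $v$, the objective is $\langle sT_qw+g,T_qv\rangle-\frac s2|T_qv|^2-F(v)$. The last inequality follows by inserting $\hat v$ into the problem with parameter $s/2$. □

*Proof of Theorem 1(a).* We prove (6). Let $\mathbf w=\mathbf w(\epsilon)$ attain the maximum in $R$, and put $u(i,a)=\langle\mathbf w,x_{ia}\rangle$. Set

$$J=\lceil\log_2n\rceil,\qquad s_j=2^{j-J}\quad(j\in\mathbb Z),\qquad \vartheta=e^4\sqrt\Lambda .$$

*Step 1: the observations.* We build a filtration, starting from the trivial $\mathcal F_0$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$, and define

$$p_j=\mathbb E_jp^{\mathbf w},\qquad q_j=\vartheta\max_{l\le j}p_l,\qquad e_j=u-\mathbb E_ju .$$

Let $\mathcal K_0=\mathcal W$. In round $j=1,\dots,J$, use fresh randomness to generate two observations:

- the vector $Y_j=s_jT_{q_{j-1}}\mathbf w+g_j$, with $g_j$ standard Gaussian;
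- the message $M_j$ of Lemma 7 for $(\mu,s,\mathcal K)=(p_{j-1}/n,\,s_j,\,\mathcal K_{j-1})$, which determines $\mathcal K_j$.

Let $\mathcal F_j$ be generated by the first $j$ rounds, and let $\mathcal F_{J+1}$ also reveal $\mathbf w$. Then $p_{J+1}=p^{\mathbf w}$ and $e_{J+1}=0$.

If $f(i,a)=\langle\mathbf w-w_{\mathcal K_j},x_{ia}\rangle$, then $e_j=f-\mathbb E_jf$, so $e_j^2\le2f^2+2(\mathbb E_jf)^2$. Lemma 7 and Jensen's inequality give

$$\mathbb E\big[p_{j-1}\cdot\exp(s_je_j^2/8)\big]\le9n\qquad(1\le j\le J).\tag{8}$$

*Step 2: chaining.* Let $I_j=I(\mathbf w;\mathcal F_j)$ and $V_j=\mathbb E\sum_i\operatorname{Var}(\ell_i(\mathbf w)\mid\mathcal F_j)$. The observations depend on $\epsilon$ only through $\mathbf w$, so $I(\epsilon;\mathcal F_j)\le I_j$.

Decompose the vector $(\ell_i(\mathbf w))_i$ into martingale increments. Its mean contributes zero to $R$. By (D), increment $j\le J$ contributes at most $I_j/s_j+s_{j-1}V_{j-1}$. The last increment contributes at most $n/4+V_J$. Therefore

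$$R\le n+\sum_{j=0}^J\Big(\frac{I_j}{s_j}+s_jV_j\Big).\tag{9}$$

*Step 3: the information.* Each entry of $p_j$ is a martingale in $[0,1]$. If it starts at $x$, Doob's maximal inequality bounds its expected maximum by $x+x\log(1/x)$. Thus $\mathbb E\|q_J\|_1\le\vartheta n(1+\log K)\le Cn\Gamma_0$.

Put $\omega_j=\mathbb E\,\omega_{\mathbf w}(q_j,s_j)$ for $0\le j\le J$, and $\omega_j=0$ for $j<0$. By Lemma 8, the decrements $d_j=\omega_{j-1}-\omega_j$ are nonnegative, and

$$\sum_{j\le J}d_j\le W^2+Cn\Gamma_0.\tag{10}$$

Let $\mathrm{mmse}_j(s)$ be the minimum mean squared error for estimating $T_{q_{j-1}}\mathbf w$ from $\mathcal F_{j-1}$ and $sT_{q_{j-1}}\mathbf w+g_j$. Compare it with the estimator $\hat v$ of Lemma 8. For every integer $l\le j$, monotonicity gives

$$s_l\,\mathrm{mmse}_j(s_l)\le4\,\mathbb E\big[\omega_{\mathbf w}(q_{j-1},s_{l-1})-\omega_{\mathbf w}(q_{j-1},s_l)\big]\le4(d_l+\dots+d_j).$$

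Taking $l=j$ yields

$$s_j\,\mathbb E[q_{j-1}\cdot e_j^2]\le4d_j.\tag{11}$$

By (E), applied conditionally on $\mathcal F_{j-1}$,

$$I(\mathbf w;Y_j\mid\mathcal F_{j-1})\le\frac32\sum_{l<j}s_l^2\,\mathrm{mmse}_j(s_l)\le12\sum_{l\le j}s_ld_l .$$

By (D) and Lemma 7,

$$I(\mathbf w;M_j\mid\mathcal F_{j-1},Y_j)\le6s_j\,\mathbb E\big[F(w_{\mathcal K_j})-F(w_{\mathcal K_{j-1}})\big]+\log3 .$$

The chain rule, (10) and $\sum_{j=1}^J1/s_j\le2n$ now give

$$\sum_{j=0}^J\frac{I_j}{s_j}\le2\sum_{j=1}^J\frac{I_j-I_{j-1}}{s_j}\le C(W^2+n\Gamma_0).\tag{12}$$

*Step 4: convexity of the loss.* Put $\bar p_j=p_j+p_{j+1}$ and $\Delta_j=\mathbb E[\bar p_j\cdot e_j^2]$ for $0\le j\le J$, and set $\Delta_{J+1}=0$.

Let $\mathbf w'$ be a conditionally independent copy of $\mathbf w$ given $\mathcal F_j$, with scores $u'$. By symmetry, (7) and Jensen's inequality,

$$V_j=\mathbb E\sum_i\big(\ell_i(\mathbf w)-\ell_i(\mathbf w')\big)_+^2\le\mathbb E[p^{\mathbf w}\cdot(u-u')^2]=\mathbb E[p^{\mathbf w}\cdot e_j^2]+\mathbb E[p_j\cdot e_j^2].$$

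Write $e_j=\sum_{l=j}^J(e_l-e_{l+1})$. Since $e_l-e_{l+1}$ is $\mathcal F_{l+1}$-measurable,

$$\mathbb E[p^{\mathbf w}\cdot(e_l-e_{l+1})^2]=\mathbb E[p_{l+1}\cdot(e_l-e_{l+1})^2]\le2\Delta_l+2\Delta_{l+1}.$$

Minkowski's inequality gives $\sqrt{s_jV_j}\le C\sum_{l\ge j}2^{(j-l)/2}\sqrt{s_l\Delta_l}$. Young's convolution inequality then gives

$$\sum_{j=0}^Js_jV_j\le C\sum_{j=0}^Js_j\Delta_j.\tag{13}$$

*Step 5: changing the weights.* By (1) and $s_0\le1/n$, we have $s_0\Delta_0\le16W^2$.

For $j\ge1$, let $G_j$ be the random set of entries where $\bar p_j>\vartheta p_{j-1}$. Almost surely $p_{j-1}>0$ on $G_j$. Outside $G_j$ we have $\bar p_j\le q_{j-1}$, so by (11) those entries contribute at most $4d_j$ to $s_j\Delta_j$.

For the entries in $G_j$, put $\delta=\log K/(J+\log K)$. Then $J\delta\le\log K$ and $\log(1/\delta)\le\Lambda$. Apply the inequality $xt\le x\log(x/y)+ye^t$ with $x=\bar p_j$, $y=\delta p_{j-1}$ and $t=s_je_j^2/8$. Using (8), and $\log(\bar p_j/p_{j-1})\ge\log\vartheta$ on $G_j$, we obtain

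$$\frac{s_j}8\,\mathbb E\sum_{G_j}\bar p_je_j^2\le\Big(1+\frac{\Lambda}{\log\vartheta}\Big)\,\mathbb E\sum_{G_j}\bar p_j\log\frac{\bar p_j}{p_{j-1}}+9\delta n.\tag{14}$$

The function $\mathrm{kl}(x,y)=x\log(x/y)-x+y$ is nonnegative and convex in $x$. When $x\ge e^4y$, we have $x\log(x/y)\le4\,\mathrm{kl}(x/2,y)$. So the sum on the right of (14) is at most

$$2\sum_i\Big[\mathrm{KL}\big(p_j(i,\cdot)\,\|\,p_{j-1}(i,\cdot)\big)+\mathrm{KL}\big(p_{j+1}(i,\cdot)\,\|\,p_{j-1}(i,\cdot)\big)\Big].$$

For a martingale of probability vectors, each expected divergence equals the expected drop in Shannon entropy. Summed over $j$, these expressions therefore have mean at most $6n\log K$.

Since $\log\vartheta\ge\frac12\log\Lambda$, the sum of (14) over $j$ is at most $Cn\Gamma_0$. With (10), this gives $\sum_js_j\Delta_j\le C(W^2+n\Gamma_0)$. Combining this with (9), (12) and (13) proves (6). □

## 4 Corollaries

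### 4.1 Risk Bounds

Theorem 1(a) and the bounded differences inequality give the following.

**Corollary 9.** *Suppose the loss of an instance with $k\ge2$ scores takes values in $[0,M]$ on $\mathcal W$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\mathcal L(w)\le\hat{\mathcal L}(w)+CLXW\sqrt{\frac\Gamma{\sigma n}}+M\sqrt{\frac{\log(1/\delta)}{2n}} .$$

### 4.2 Margin Bounds

Let $y\in[k]$, and define the margin of $w$ as $\langle w,x_y\rangle-\max_{a\ne y}\langle w,x_a\rangle$. Let $K_\gamma(w)$ be the fraction of the sample with margin below $\gamma$.

**Corollary 10.** *Let $\mathcal W$ and $X$ be as in Section 2, and fix $\gamma>0$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\mathbb P(\text{margin}\le0)\le K_\gamma(w)+\frac{CXW}\gamma\sqrt{\frac\Gamma{\sigma n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

*Proof.* The negative margin is convex and 2-Lipschitz in the scores, so Theorem 1(a) bounds its Rademacher complexity. Compose it with the ramp function of slope $1/\gamma$. Then apply scalar contraction, symmetrization and bounded differences. □

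### 4.3 Trading $k$ Against $n$

Call a factor $A(n,k)$ *valid* if $\mathcal U_n\le A(n,k)\,LXW/\sqrt{\sigma n}$ for every instance with $k$ scores.

**Corollary 11.** *Up to absolute constants, the following hold.*

*(i) The smallest valid factor that does not depend on $n$ is $\sqrt k$.*

*(ii) For large $n$, the smallest $h(n)$ such that $h(n)\sqrt{\log k}$ is valid for all $k\ge2$ is*
$$\sqrt{\frac{\log\log n}{\log\log\log n}} .$$

*Proof.* For fixed $k$ and large $n$, we have $\Gamma=k$. This gives (i). For (ii), the bound $\Lambda\le C\log\log n$ gives sufficiency. For necessity, take $k=\lceil\log\log n\rceil$. Then both $\Lambda$ and $\Gamma$ are of order $k$. □

## 5 Discussion: Comparison with Online Regret

By (7), the losses considered here have subgradients of norm at most $LX$, whatever the value of $k$. The standard online algorithm based on $F$ therefore has average regret at most $LXW\sqrt{2/(\sigma n)}$ [Shalev-Shwartz, 2007]. Theorem 1 says that the worst ratio of $\mathcal U_n$ to this bound is of order $\sqrt\Gamma$. For one score, Kakade et al. [2008] bound the same ratio by 2.

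The multiclass hinge loss already exhibits this ratio. In the hard instances, add a correct label with feature vector zero. The weight vectors used in the lower bounds have nonnegative scores, so their hinge loss is one plus the maximum score.

The lower bound has two limits. First, it concerns what strong convexity alone implies, and we do not claim that the $L_2$ or entropy regularizer needs the iterated logarithm. Second, it concerns uniform convergence of the convex loss. It does not show that Corollary 10 is sharp, nor does it bound the excess risk of a particular algorithm from below.

## Appendix

*Proof of Lemma 3.* Choose all labels independently and uniformly.

For (i), fix distinct siblings $v,v'$ with parent $u$. An index is open at $u$ with probability at least $(1-1/m)^{m-1}\ge1/3$. Given this, $v$ selects it and $v'$ does not with probability at least $1/(2m)$, by the distance of the code. Different indices are independent. By Chernoff's bound and a union bound, (i) fails with probability at most $J\exp(2H_J-N/(48m))<1/2$.

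For (ii), fix $j$. The rescaled measures $D_{j+1}\nu$ form a polytope, defined by mass at most 1 per index and total mass at most the integer $JD_{j+1}$. Its vertices are indicators of sets $E\subseteq\Omega$ that have at most $JD_{j+1}$ points, all with distinct indices. If (ii) fails, then by linearity there are such a set $E$ and nodes $v_1,\dots,v_{J^3}$ of depth $j$, with distinct parents, such that

$$\sum_{l=1}^{J^3}\sum_{\xi\in E}Y_{v_l}(\xi)\ge J^3D_{j+1}/r.\tag{15}$$

Fix $E$ and these nodes, and condition on the labels at depths less than $j-1$. The summands depend on distinct labels, so they are independent.

Let $v$ have parent $u$. The summand $Y_v(i,a)$ is zero unless $i$ is open at $u$ and $(i,a)\in A_u$. In that case it equals 1 with probability $1/(mr)$. It equals $-2/r$ with probability at least $(r-1)/(mr)$, and it is otherwise nonpositive. So for large $r$,

$$\mathbb Ee^{Y_v(i,a)}\le1+\frac{(e-1)-(r-1)(1-e^{-2/r})}{mr}\le1 .$$

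Hence (15) has probability at most $\exp(-J^3D_{j+1}/r)$. There are at most $e^{J^3H_j}(|\Omega|+1)^{JD_{j+1}}$ choices of nodes and $E$, and $\log(|\Omega|+1)\le4Jr$. Since $J\ge m=2^r$, the failure probability at depth $j$ is at most

$$\exp\Big(D_{j+1}\Big[-\frac{J^3}r+\frac{2rJ^3}m+4rJ^2\Big]\Big)\le e^{-D_{j+1}} .$$

These probabilities sum to less than $1/2$. □

*Proof of Lemma 4.* Let $i$ be uniform on $[N]$. Let $(G_w)_{w\in\mathcal T}$ be centered Gaussian with $\mathbb EG_wG_{w'}=\mathbb E\,\ell(w,i)\ell(w',i)$.

Suppose the paths of $w$ and $w'$ first differ at depth $j$. We have $\sum_{l>j}\eta_l\le\eta_j/2$. So by (3) and Lemma 3(i), their losses differ by at least $\eta_j/2$ on at least $N/(12m)$ indices. Thus $\mathbb E(G_w-G_{w'})^2\ge\eta_j^2/(48m)$.

Attach independent standard Gaussians $g_v$ to the nodes, and put $Z_w=(14\sqrt m)^{-1}\sum_j\eta_jg_{v_j}$. Then $\mathbb E(Z_w-Z_{w'})^2\le\eta_j^2/(49m)$. Apply (C), and follow the child with the largest $g_v$ at each depth:

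$$\mathbb E\max G\ge\mathbb E\max Z\ge\frac c{\sqrt m}\sum_j\eta_j\sqrt{\log|\mathcal C_j|}\ge cJ\sqrt{r/m}.$$

Let $G'$ be centered Gaussian with the covariance of $(\ell(w,i))_w$. Then $G\overset d=G'+g\,(\mathcal L(w))_w$ for an independent standard Gaussian $g$. The losses lie in $[0,1]$, so $\mathbb E\max G'\ge\mathbb E\max G-1$.

It remains to compare $G'$ with $\sqrt n(\mathcal L-\hat{\mathcal L})$. We use Lindeberg's replacement argument with a soft maximum, as in Chatterjee [2005]. Let $H=H_J\ge\log|\mathcal T|$ and $\Psi(y)=H^{-1}\log\sum_we^{Hy_w}$. Then $\max y\le\Psi(y)\le\max y+1$. The third derivative of $\Psi$ in a direction $y'$ is at most $8H^2\|y'\|_\infty^3$ in absolute value. Also $\mathbb E\|G'\|_\infty^3\le CH^{3/2}$.

Replace the $n$ centered summands, one at a time, by independent copies of $G'/\sqrt n$. The first two moments agree, so by Taylor's theorem $\mathbb E\Psi$ changes by at most $CH^{7/2}/\sqrt n$ in total. For large $r$, we have $H^7\le m^{21J}\le\exp(b4^r)\le n$. Therefore

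$$\sqrt n\;\mathbb E\max_{\mathcal T}(\mathcal L-\hat{\mathcal L})\ge cJ\sqrt{r/m}-C .$$

Since $J\sqrt{r/m}\ge\sqrt{rm}$, the last constant is absorbed for large $r$. □

*Proof of Lemma 7.* The encoder maintains a closed convex set $\mathcal K''\ni w$, initially $\mathcal K$. For a nonzero integer $t$, say that $v$ *passes the test* $(t,i,a)$ if

$$\operatorname{sign}(t)\,\langle v-w_{\mathcal K''},x_{ia}\rangle\ge\sqrt{|t|/s}.$$

Call $t$ *available* if the pairs $(i,a)$ for which $w$ passes this test have $\mu$-measure at least $e^{-|t|}$.

While some $t$ is available, the encoder takes the first one in a fixed ordering. It draws $(i,a)$ from $\mu$ conditioned on $w$ passing, records $(t,i,a)$, and removes from $\mathcal K''$ the points that fail this test. By (1), each step raises the minimum of $F$ by at least $|t|/(2s)$. The procedure therefore stops at some set $\mathcal K'$, and the recorded tests satisfy

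$$\sum|t|\le2s\big(F(w_{\mathcal K'})-F(w_{\mathcal K})\big).$$

The list of recorded tests is the message.

At termination, $\mu\{s\langle w-w_{\mathcal K'},x_{ia}\rangle^2\ge t\}\le2e^{-t}$ for every integer $t\ge0$. So the exponential moment in the lemma is at most $\sum_{t\ge0}2e^{-t}e^{(t+1)/2}\le9$.

Let $Q$ generate a list as follows. It draws $t\in\mathbb Z$ with probability $2^{-|t|}/3$ and stops if $t=0$. Otherwise it draws $(i,a)$ from $\mu$, records $(t,i,a)$, and repeats. Each recorded test adds at most $|t|+|t|\log2+\log3\le3|t|$ to $\log(P(M\mid w)/Q(M))$, and stopping adds $\log3$. This gives the second inequality. □
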